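# Splitting the Example: A Short Proof that Connected Theories Extend Kernel Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimber, Broda and Russo introduced Connected Theory Generalisation (CTG) and stated that it strictly extends Kernel Set Subsumption (KSS). Their argument establishes strictness for one first-order learning problem. This paper gives a simpler argument, which splits the example into two ground clauses. It applies to every Horn theory $B$ and ground Horn example $E$ such that $E$ is consistent with $B$ and not entailed by it, provided that one predicate is unused in $B$ and $E$. The inclusion of KSS in CTG is proved for all hypotheses consistent with $B$, and for all hypotheses when $B$ is definite. The original statement omits these provisos, and counterexamples show that none can simply be dropped. For examples with a head, and hypotheses consistent with $B$, an exact criterion for strictness in a fixed signature is also given.

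**Keywords:** Inductive Logic Programming, Inverse Entailment, Subsumption.

## 1 Introduction

In Inductive Logic Programming, a learner is given background knowledge $B$ and an example $E$, and seeks a hypothesis $H$, consistent with $B$, such that $B \cup H \models E$. Methods based on Inverse Entailment [2] do this by generalising a ground explanation of $E$. Under *Kernel Set Subsumption* (KSS) [3] that explanation is a *Kernel Set*, whose body atoms must all follow from $B$ and the body of $E$. Under *Connected Theory Generalisation* (CTG) [1] it is a *Connected Theory*, in which one layer of clauses may supply the body atoms of another.

The main theorem of Kimber, Broda and Russo [1, Theorem 2] states that CTG derives strictly more hypotheses than KSS. For strictness, they choose a first-order background theory, instantiate a hypothesis in two ways to obtain a two-layer Connected Theory, and compare the hypothesis with a Kernel Set. The following example reaches the same conclusion with no background theory, no variables and only one layer.

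*Example 1.*

$$B = \emptyset \qquad E = p \qquad H = \{q\} \cup \{p \leftarrow q\}$$

The hypothesis entails the Connected Theory $\{p\}$, so CTG derives it. Every Kernel Set contains the fact $p$, which neither clause of $H$ subsumes, so KSS does not. ♦

The argument is hardly longer for general $B$ and $E$. Split $E$ into $q$ and $E \vee \neg q$, where $q$ is a new atom. The two clauses together entail $E$. Both mention $q$, whereas every Kernel Set has a clause that does not.

Section 2 fixes the notation, and Sect. 3 contains the whole proof. Section 4, on which the proof does not depend, shows that the statement in [1] is false without provisos on consistency and on the signature, and treats signatures that have no spare predicate. Section 5 discusses earlier work.

## 2 Background

This section recalls the notation of [1] and the definition of KSS.

**Notation and Terminology.** The logic is first-order without equality, and the signature has at least one constant. A *clause* is a universally quantified disjunction of literals, identified with its set of literals. It is *Horn* if it has at most one positive literal, its *head*, and *definite* if it has exactly one. The atoms of its negative literals form its *body*. A *theory* is a set of clauses, and a *hypothesis* is a Horn theory. Definite theories are consistent, since making every atom true satisfies them.

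For a Horn clause $C$, the set $C^+$ contains its head and $C^-$ is its body. A missing head is read as falsity, $\square$ (see Remark 1). For a theory $S$, the sets $S^+$ and $S^-$ are the unions of these sets over the clauses of $S$. Thus an interpretation falsifies a ground Horn clause $E$ exactly when it satisfies $E^-$ and does not satisfy $E^+$.

A clause $C$ *subsumes* $D$ if $C\theta \subseteq D$ for some substitution $\theta$. For ground $C$ this just means $C \subseteq D$. For theories, $S \succeq T$ means that each clause of $T$ is subsumed by a clause of $S$. This implies $S \models T$.

Throughout, $B$ is a Horn theory and $E$ is a ground Horn clause with $B \not\models E$. CTG is defined in [1] only for ground examples.

**Kernel Sets.** The first of the two methods is due to Ray, Broda and Russo.

**Definition 1 (Kernel Set [3]).** *A* Kernel Set *of $B$ and $E$ is a finite, non-empty set $K$ of ground definite clauses such that $B \cup K^+ \models E^+$ and $B \cup E^- \models K^-$.*

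**Definition 2 (Kernel Set Subsumption [3]).** *For a hypothesis $H$, write $B, E \vdash_{KSS} H$ if $H \succeq K$ for some Kernel Set $K$ of $B$ and $E$.*

## 3 Connected Theory Generalisation

This section defines the second method and proves that it extends the first.

**Definition 3 (Connected Theory [1]).** *A* Connected Theory *for $B$ and $E$ is a union $T = T_1 \cup \ldots \cup T_n$ of $n \geq 1$ sets of ground Horn clauses, called* layers*, such that*

- *(i) $B \cup T_1^+ \models E^+$,*
- *(ii) $B \cup E^- \cup T_{i+1}^+ \models T_i^-$ for $1 \leq i < n$,*
- *(iii) $B \cup E^- \models T_n^-$, and*
- *(iv) $B \cup T$ is consistent.*

**Definition 4 (Connected Theory Generalisation [1]).** *For a hypothesis $H$, write $B, E \vdash_{CTG} H$ if $H \models T$ for some Connected Theory $T$ for $B$ and $E$.*

Soundness is needed only in Sect. 4. The proof is that of [1], phrased in terms of a model.

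**Theorem 1 (Soundness [1]).** *If $B, E \vdash_{CTG} H$, then $B \cup H \models E$. In particular, $B \cup T \models E$ for every Connected Theory $T$.*

*Proof.* Let $H$ entail the Connected Theory $T$. A model of $B \cup H \cup E^-$ satisfies $T$, and satisfies $T_n^-$ by (iii). Whenever it satisfies $T_i^-$ it satisfies $T_i^+$, and hence, if $i > 1$, also $T_{i-1}^-$ by (ii). It therefore satisfies $T_1^+$, and so $E^+$ by (i). □

The main theorem follows directly from the definitions.

**Theorem 2 (CTG strictly extends KSS).** *Let $B$ be a Horn theory and $E$ a ground Horn clause with $B \not\models E$.*

*(a) If $B, E \vdash_{KSS} H$, and either $B \cup H$ is consistent or $B$ is definite, then $B, E \vdash_{CTG} H$.*

*(b) Suppose that $B \cup \{E\}$ is consistent, and let $q$ be a ground atom whose predicate occurs in neither $B$ nor $E$. Then the hypothesis $H = \{q,\ E \vee \neg q\}$ is consistent with $B$, and is derivable by CTG but not by KSS.*

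*Proof.* (a) Let $H$ subsume the Kernel Set $K$, so that $H \models K$. The theory $B \cup K$ is consistent, since it either follows from a consistent theory or is definite. Hence $K$ is a Connected Theory with one layer.

(b) The set $\{E\}$ is a Connected Theory with one layer, and $H \models E$. So CTG derives $H$.

The truth value of $q$ can be changed in any interpretation without affecting $B$ or the atoms of $E$. Doing so in a model of $B \cup \{E\}$ shows that $B \cup H$ is consistent. Doing so in a model of $B$ that falsifies $E$ shows that

$$B \cup \{q\} \not\models E^+ \qquad \text{and} \qquad B \cup E^- \not\models q\ . \tag{1}$$

By the first of these, every Kernel Set has a clause whose head is not $q$. By the second, $q$ is not in the body of that clause either. Both clauses of $H$ are ground and mention $q$, so neither subsumes it. So KSS does not derive $H$. □

When $B$ and $E$ are definite, the consistency provisos are met automatically. Given one spare predicate, the strict inclusion then holds for the unrestricted sets of hypotheses, exactly as stated in [1].

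*Remark 1.* In [1], $C^+$ is literally the empty set when $C$ has no head. If $E$ has a head, all proofs in this paper are valid under either reading. If $E$ has no head, the literal reading makes condition (i) vacuous, and soundness fails. The strict inclusion still holds. Part (a) is unchanged, and $\emptyset$ becomes a Connected Theory, so CTG derives the empty hypothesis, which subsumes no Kernel Set.

*Remark 2.* Definition 4 uses entailment where Definition 2 uses subsumption, but the methods still differ when the same relation is used in both. The hypothesis in (b) is itself a Connected Theory, with $T_1 = \{E \vee \neg q\}$ and $T_2 = \{q\}$. So Theorem 2 remains true if CTG requires $H \succeq T$.

If instead KSS only requires $H \models K$, take $B = \{q \leftarrow r\}$, $E = p$ and $H = \{p \leftarrow q\} \cup \{r\}$, a propositional form of [1, Example 1]. Then $H$ is a Connected Theory with the two layers shown. Since $B$ entails no atom, every Kernel Set consists of facts. The only ground fact that $H$ entails is $r$, and $B \cup \{r\} \not\models p$, so $H$ entails no Kernel Set.

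## 4 Limits of the Extension

This section accounts for the provisos of Theorem 2. The statement in [1] has none, and its proof checks strictness for a single pair $B, E$. Read as the claim that some pair separates the methods, strictness is proved unconditionally by Example 1. Read as a claim about every pair, the statement fails in the three ways shown below. The first concerns the inclusion itself, whose proof in [1] does not check condition (iv).

*Example 2 (Inconsistent hypothesis).*

$$B = \{\leftarrow r\} \qquad E = p \qquad H = \{r\}$$

Since $B \cup \{r\}$ is inconsistent, $\{r\}$ is a Kernel Set, and KSS derives $H$. Suppose that $H$ entails a Connected Theory $T$. Each clause of $T$ is then a tautology or has head $r$, and (iv) excludes the fact $r$. So each clause of $T$ has a non-empty body. Making every atom false satisfies $B \cup T$ and falsifies $p$, contrary to Theorem 1. Hence CTG does not derive $H$. ♦

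*Example 3 (Inconsistent example).* Let $B \cup \{E\}$ be inconsistent, as it is for $B = \{\leftarrow p\}$ and $E = p$. By Theorem 1 and (iv), no Connected Theory exists. So CTG derives nothing. ♦

*Example 4 (No spare predicate).* Let $B = \emptyset$ and $E = p$, where $p$ is the only atom of the language. A hypothesis derived by CTG entails $p$, so it contains $p$ or the empty clause. Either of these subsumes the Kernel Set $\{p\}$. So CTG derives nothing that KSS does not. ♦

A spare predicate is sufficient for strictness when $B \cup \{E\}$ is consistent, but it is not always necessary. The next theorem shows that, for examples with a head, splitting the example succeeds whenever any hypothesis consistent with $B$ separates the methods. The only change is that the fact $q$ may be given a body.

**Theorem 3 (Strictness in a fixed signature).** *Let $B$ be a Horn theory and $E$ a ground definite clause with $B \not\models E$. Some hypothesis consistent with $B$ is derivable by CTG but not by KSS if and only if there is a ground definite clause $C$ such that its head $q$ satisfies (1), $B \cup E^- \models C^-$, and $B \cup \{E, C\}$ is consistent.*

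*Proof.* Given $C$, put $H = \{C,\ E \vee \neg q\}$. It follows from $\{E, C\}$, so it is consistent with $B$. It is a Connected Theory with $T_1 = \{E \vee \neg q\}$ and $T_2 = \{C\}$, so CTG derives it. Both of its clauses mention $q$, whereas by (1) every Kernel Set has a clause that does not. So KSS does not derive it.

Conversely, let $H$ be consistent with $B$ and derivable by CTG but not by KSS. Let $M$ be the Herbrand interpretation consisting of the ground atoms entailed by $B \cup E^-$. This theory is consistent because $B \not\models E$. Hence any ground instance of a clause of $B$ whose body lies in $M$ has a head, and that head lies in $M$. Thus $M$ satisfies $B$. It falsifies $E$, again because $B \not\models E$.

By Theorem 1, $M$ falsifies a ground instance $C$ of some clause of $H$. In particular, $B \cup E^- \models C^-$. If $C$ had no head, adding the head of $E$ to it would give a one-clause Kernel Set subsumed by $H$. So $C$ has a head $q \notin M$, which means that $B \cup E^- \not\models q$. Also $B \cup \{q\} \not\models E^+$, since otherwise $\{C\}$ would be a Kernel Set subsumed by $H$. Finally, $B \cup \{E, C\}$ follows from the consistent theory $B \cup H$. □

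## 5 Related Work and Conclusion

The closest work is that of Kimber, Broda and Russo [1]. The observation that a Kernel Set can serve as a one-layer Connected Theory is theirs, and Theorem 2(a) adds only the consistency check. The simplification lies in the proof of strictness. Their witness is $\{p(X) \leftarrow q(X)\}$, for $B = \{q(a) \leftarrow p(b)\} \cup \{q(b)\}$ and $E = p(a)$. It has the extra feature of being a single clause, which their theorem does not require. They test it against one Kernel Set, so a further short argument is needed to exclude the others.

Kimber [4] later proved a completeness theorem for CTG, for definite programs and ground atomic examples, using a revised definition of Connected Theory. That result is cited here from the account by Toth [5], who shows that the hypothesis in fact subsumes a Connected Theory. These theorems give another way to place a hypothesis within CTG, but they rest on a Herbrand-type theorem and leave the exclusion from KSS to be done. Neither is used here.

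The ingredients of the present argument are classical. That subsumption is a stronger condition than entailment goes back to Plotkin [6]. Splitting a clause by means of a new predicate is familiar from inverse resolution [7], and the interpretation $M$ in Theorem 3 is the least Herbrand model of van Emden and Kowalski [8].

To conclude, the separation of CTG from KSS rests on one observation: an example can be split into two clauses that both mention a new atom, while every Kernel Set has a clause that avoids that atom. The proof of Theorem 2 computes no Kernel Set and uses only one-layer Connected Theories. Given a spare predicate, it separates the methods for every ground Horn example that is consistent with the background theory and not entailed by it.
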